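# A Cube-Root Law for the Price of Decentralization in Age-of-Information Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $M$ sources share $N\ge M$ unreliable channels of unequal quality. A central scheduler can give the best channels to the stalest sources, whereas a decentralized source knows only its own Age-of-Information (AoI). We determine the worst-case cost of this restriction up to absolute constants. We use the model of Prasad, Jain and Moharir, in which one random contender acquires each channel and the losers notice their loss. The sources have distinct indices, a common clock and a common random seed. Let $A$ be the reciprocal of the mean success probability of the best $M$ channels, so that the centralized optimum lies between $A/2$ and $A$ per source. For every instance, we construct a decentralized policy whose average AoI per source is within $O(A^{1/3})$ of that optimum. Round-robin, by comparison, can be worse by a factor approaching two. Conversely, for all large $A$ and all $M\ge A^{1/3}$, some instance forces a gap of $\Omega(A^{1/3})$, even if every observation is shared after one extra slot. The upper bound also holds in the long run when the success probabilities are positive but unknown.

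## I. Introduction

AoI is the time since a monitor last received an update from a source [2]. Prasad, Jain and Moharir [1] study sources that choose among unreliable channels without exchanging messages. They measure regret against a round-robin rotation over the best $M$ channels, which they conjecture to be optimal.

Round-robin takes no account of which source is stale. A central scheduler does, and can nearly halve the AoI as a result. It is not clear that decentralized sources can keep this gain. Each success reorders the sources by age, yet only one source observes it. The others can be told only through collisions, which waste the channels being allocated. Regret against round-robin therefore leaves a basic question open: how much freshness is really lost by removing the scheduler?

We show that the worst-case loss grows as the cube root of the AoI itself.

### A. Our Contribution

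*Near-centralized AoI on every instance:* Our Relay policy is within $CA^{1/3}$ slots per source of the centralized optimum. The constant $C$ does not depend on $M$, $N$ or the channel statistics.

*A matching converse:* For large $A$ and any $M\ge A^{1/3}$, we give an instance on which every decentralized policy loses at least $cA^{1/3}$. The bound holds even with a free broadcast link that has one slot of delay.

*Unknown channels:* A single learning policy meets the upper bound in the long run on all instances with positive success probabilities.

These results concern the order of growth in $A$. We have not optimized the constants, and $C$ is very large.

### B. Related Work

The closest work is [1], from which we take the model and the I.I.D. policy. It proves an $O(M^2N\log^2T)$ regret bound against round-robin and does not compare with an age-aware scheduler. AoI regret with a single decision maker is studied in [3], [4]. Serving the oldest source first is a standard rule [5], and centralized multi-channel scheduling is studied in [6], [7].

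On a single shared channel, decentralized AoI minimization has been approached through round-robin [8], collision feedback [9] and carrier-sensing back-off [10]. We know of no earlier tight bound on the gap between decentralized and centralized scheduling over unequal channels.

We borrow three ideas. Deliberate collisions carry messages in multi-player bandits [11]. Encoding a symbol in the position of a pulse is classical when silence is free [12]. The information pattern in our converse is a version of delayed sharing [13].

## II. Setting

### A. Our System

An instance $(M,N,\boldsymbol\mu)$ has $N\ge M$ and $1\ge\mu_1\ge\dots\ge\mu_N\ge0$, with $\mu_1>0$. Channel $j$ is ON with probability $\mu_j$, independently across channels and slots.

In each slot, every source chooses a channel. Among the sources choosing a channel, one is selected uniformly at random to *acquire* it, and the others *lose*. A source *succeeds* if it acquires an ON channel. It observes only whether it acquired its channel and whether it succeeded.

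The age of source $z$ starts at $a_z(1)=1$. We have $a_z(t+1)=1$ after a success in slot $t$, and $a_z(t+1)=a_z(t)+1$ otherwise.

Every source knows $M$, $N$, its own index and the slot number. The sources also share a random seed that is independent of the channels, as the I.I.D. policy of [1] requires.

**Definition 1 (Information Patterns).** A policy is

- *centralized* if choices may depend on the entire past;
- *delayed-sharing* if a source's choice may depend on the entire past except the other sources' success indicators in the preceding slot;
- *decentralized* if a source's choice depends on the past only through its own observations.

### B. Metric: Average Age-of-Information

For a policy $\mathcal P$, let
$$J(\mathcal P)=\limsup_{T\to\infty}\frac1{MT}\sum_{t=1}^T\sum_{z=1}^M\mathbb E[a_z(t)].$$
Let $J_{\rm cen}\le J_{\rm del}\le J_{\rm dec}$ be the infima over the three classes when $\boldsymbol\mu$ is known. Define
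$$S_n=\sum_{j\le n}\mu_j,\qquad A=\frac M{S_M},\qquad L=A^{1/3}.$$
The *I.I.D. policy* assigns the best $M$ channels by a fresh uniform permutation in every slot. Each source then succeeds with probability $1/A$, so its average AoI is $A$.

Throughout, $\lesssim$ and $O(\cdot)$ hide absolute constants, unless stated otherwise.

## III. Analytical Results

**Theorem 1 (Performance of Relay).** *There is an absolute constant $C$ such that, on every instance, the decentralized policy of Section IV satisfies*
$$J(\mathrm{Relay})\le J_{\rm cen}+CA^{1/3}.$$

Lemma 2 gives $J_{\rm cen}\ge A/2$. Hence $J_{\rm dec}/J_{\rm cen}\le1+2CA^{-2/3}$, uniformly over instances.

For comparison, take $\boldsymbol\mu=(p,0,\dots,0)$, so that $A=M/p$. Under round-robin, the time between a source's successes is $M$ times a geometric variable, and the average AoI is $A-(M-1)/2$. Lemma 2 gives $J_{\rm cen}\le (M+1)/(2p)+1/2$. As $M\to\infty$ and $p\to0$, round-robin is therefore worse than Relay by a factor tending to two.

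**Theorem 2 (Converse).** *There are absolute constants $c,A_1>0$ with the following property. For every $A\ge A_1$ and every $M\ge A^{1/3}$, there is an instance with these values of $A$ and $M$, and with $N=M$, such that*
$$J_{\rm dec}\ge J_{\rm del}\ge J_{\rm cen}+cA^{1/3}.$$

In this range, the worst-case price of decentralization is thus $\Theta(A^{1/3})$, with or without delayed sharing.

**Theorem 3 (Unknown Channels).** *For each $M\le N$, there is a decentralized policy $\mathcal P$ that knows neither the success probabilities nor their order and satisfies $J(\mathcal P)\le J_{\rm cen}+CA^{1/3}$ whenever $\mu_N>0$.*

## IV. Our Policy

Relay merges the channels into levels and keeps the sources in a queue ordered by their last success. After a success, only one source per level has to move. Merging costs $O(A/L^2)$ per source and moving costs $O(L)$. These balance at $L=A^{1/3}$.

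If $A$ is below a sufficiently large absolute constant, Relay is the I.I.D. policy. From now on, $A$ is large.

### A. Groups

If $M>4A^{2/3}$, set $G=\lfloor M/A^{2/3}\rfloor$ and $m=\lfloor M/G\rfloor$, and form $G$ groups of $m$ sources. For each $i\le m$, the channels $G(i-1)+1,\dots,Gi$ are dealt to the groups by an independent uniform bijection in every slot. Fewer than $G$ sources remain. Each joins a different group and brings one of the remaining best $M$ channels with it.

Each group now faces an instance of our model and runs the policy below with its own parameters. Section V-B checks that these instances satisfy
$$M\le4A^{2/3},\tag{1}$$
which we assume for the rest of this section.

### B. Levels and Seats

Put
$$\omega(n)=\frac ML\left[\Big(\frac nM\Big)^{1/2}+\Big(\frac{S_n}{S_M}\Big)^{3/4}\right].$$
Let $n_0=0$. Let $n_k$ be the least $n\in(n_{k-1},M]$ with $n-n_{k-1}\ge\omega(n)$, or $M$ if there is none. Stop when $n_q=M$. *Level* $k$ is $\{n_{k-1}+1,\dots,n_k\}$, and its size is $b_k$.

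Sources choose among *seats* $1,\dots,M$. In every slot, the seed maps the seats of each level to the channels of that level by an independent uniform bijection. A seat of level $k$ is then ON with probability
$$\lambda_k=(S_{n_k}-S_{n_{k-1}})/b_k,$$
which we call its *rate*.

### C. Frames and the Queue

Set $D=2\lceil A^{1/10}\rceil$ and $R=\lceil A^{1/30}\rceil$. Relay repeats a cycle with two parts. The *flush* runs the I.I.D. policy for $\lceil A^2\rceil$ slots. The *main phase* consists of $\lceil A^3\rceil$ *frames* of $D$ slots each, and always starts from the same state.

During a frame, each source *holds* a distinct seat, called its *home*. It *sits* at home unless it has traded, as described below. It chooses the seat on which it sits unless it is signalling. In the main phase, only successes on that seat are *registered*, and all others are ignored.

The sources form a queue. The source in position $n$ has its home in the level containing $n$. Sources with a registered success in frame $g$ are moved to the back at the end of frame $g+1$.

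No source stores the whole queue. The seats of each level form a doubly linked list, in the queue order of their holders. The holder of a seat stores that seat's two pointers. The lowest-numbered seat of each level is its *desk*, and it also stores the two ends of the list.

Each seat $s$ has one further field, $\phi(s)$, which names the current home of its next holder. It is reset to $s$ at the start of each frame. A seat's pointers and this field form its *record*.

> **Algorithm 1: Queue update during one frame**
>
> 1. Every source with a registered success in the previous frame reports its current home to seat 1. Reports are merged along a fixed balanced $R$-ary tree on the seats. Empty reports are not sent.
> 2. Seat 1 treats the reported seats, at most 50 of them, in decreasing order. For a seat $s$ in level $\ell$:
>    - Send $s$ to all desks along a balanced binary tree on the desks.
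>    - Put $s_\ell=s$, and let $s_k$ be the first seat in the list of level $k$ for $k>\ell$. Each desk $k\ge\ell$ moves $s_k$ to the end of its list.
>    - Through the desks, simultaneously set $\phi(s_k)\leftarrow\phi(s_{k+1})$ for $\ell\le k<q$, and $\phi(s_q)\leftarrow\phi(s_\ell)$.
> 3. The holder of each seat $s$ with $\phi(s)\ne s$ sends $s$ and its record to the holder of $\phi(s)$. The recipient takes $s$ as its home when the frame ends.

Step 2 moves one source to the back and promotes the first source of each later level. The decreasing order ensures that a reporting source is not displaced before its turn.

### D. Trades

An update takes up to two frames, which is too long for a fresh source to stay on a very good seat. Trades provide a temporary replacement.

Let $h=D$ if $M\ge D^2$, and $h=0$ otherwise. Seats in levels $1,\dots,h$ are *heavy*. For $k\le h$, the $i$th seat of level $k$ is paired with the $i$th seat of level $h+k$. Lemma 3 shows that this is possible. The holders of paired seats are *partners*.

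A source with a heavy home *calls* its partner if it has registered a success in the current or previous frame. To do so, it chooses the partner's home in every odd slot until it acquires it. The partner then observes a loss in an odd slot, so both know that the call is complete. They sit on each other's homes for the rest of the frame, each keeping its own record. A pair trades at most once per frame.

### E. Messages

Messages use the even slots. A *round* is a set of messages of $O(\log A)$ bits in which each source sends at most one message and receives at most one. Messages to oneself need no transmission.

A round is divided into sub-rounds indexed by a bit position $\beta$, a bit value $v$ and a type, heavy or not. The *listeners* of a sub-round are the sources whose home has that type and has $\beta$th bit $v$. A message from home $s$ to home $s'$ uses the first bit $\beta$ at which $s$ and $s'$ differ. It is sent in the sub-round with this $\beta$ in which the holder of $s'$ listens.

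A message has $O(1)$ digits in base $R$. Each digit is allotted $R$ time windows, and the sender acts only in the window given by the digit's value. To *pulse* a seat, the sender chooses it in even slots until it acquires it, giving up after $\lceil20\log_2A\rceil$ attempts. A window is long enough for four pulses.

- If $s'$ is unpaired, the sender pulses $s'$ once.
- If $s'$ is paired with $s''$, the sender pulses $s',s'',s',s''$ in turn.

A listener reads the digit from the window in which it loses an even slot.

A *fault* occurs if a pulse gives up or if a frame has more than 50 registered successes. After a fault, the sources may choose any of their group's seats until the phase ends.

## V. Proofs

### A. Cohorts and the Centralized Optimum

We first express the AoI of any policy as an explicit quantity plus a penalty for misallocated service.

The *cohort* born in slot $t$ consists, at the start of slot $t'\ge t$, of the sources with no success in slots $t,\dots,t'-1$. Source $z$ belongs to exactly $a_z(t')$ cohorts at that time. The *cost* of a cohort is the sum of its sizes over time, so the cumulative AoI is the total cost of all cohorts.

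Let
$$f(n)=\frac n{S_n},\qquad F(n)=\sum_{i=1}^nf(i).$$
The function $f$ is nondecreasing, and $nA/M\le f(n)\le A$.

Fix a slot, and condition on the past and on who acquires which channel. Consider a cohort of size $n\ge1$. Let $B$ be the number of its members that succeed, and let $r=\mathbb E[B]$. Then
$$r\le S_n,\qquad \mathbb E[B(B-1)]\le r^2.\tag{2}$$
We call $S_n-r$ the cohort's *deficit*. Let $\mathcal D(t)$ be the sum of $f(n)(S_n-r)$ over all nonempty cohorts in slot $t$.

**Lemma 1 (Drift).** *Under (2),*
$$0\le n-f(n)(S_n-r)-\mathbb E[F(n)-F(n-B)]\le r/2.$$

*Proof.* For $i\le n$ we have $i/S_n\le f(i)\le f(n)$. Hence
$$f(n)B-\frac{B(B-1)}{2S_n}\le F(n)-F(n-B)\le f(n)B.$$
Take expectations, and use (2) and $f(n)r=n-f(n)(S_n-r)$. ∎

**Lemma 2 (Benchmark).** *Every policy with finite $J$ satisfies*
$$MJ\ge F(M)+\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[\mathcal D(t)].\tag{3}$$
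*Moreover, $A/2\le F(M)/M\le J_{\rm cen}\le F(M)/M+1/2$.*

*Proof.* Sum the left inequality of Lemma 1 over all cohorts and all slots up to $T$. Since $F(n)\le An$,
$$\sum_{t\le T}\sum_z\mathbb E[a_z(t)]\ge TF(M)+\sum_{t\le T}\mathbb E[\mathcal D(t)]-A\sum_z\mathbb E[a_z(T+1)].$$
We have $a_z(T+1)^2\le2\sum_{t\le T+1}a_z(t)$, so the last term is $o(T)$ when $J$ is finite. This proves (3), and hence $J_{\rm cen}\ge F(M)/M$. The bound $F(M)/M\ge A/2$ follows from $f(n)\ge nA/M$.

For the upper bound, give channel $i$ to the $i$th oldest source. All deficits then vanish. Each source leaves a cohort at most once, so $\mathbb E\sum r\le M$ over the cohort's life. By the right inequality of Lemma 1, each cohort has expected cost at most $F(M)+M/2$. ∎

### B. Proof of Theorem 1

We bound the loss from merging channels, verify the messages, and then bound the total deficit of a cohort. Assume (1) until the final step. For large $A$,
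$$D^3\le L,\qquad DS_M\le A^{-1/5},\qquad D^2S_M\le1.\tag{4}$$

Let $\tilde S_n$ be the total rate of seats $1,\dots,n$, and define $\tilde f$ and $\tilde F$ from $\tilde S$ as before. The sums $\tilde S$ and $S$ agree at the points $n_k$. For $n$ in level $k$, put $w(n)=\lambda_1+\dots+\lambda_k$.

**Lemma 3 (Levels).**

(a) *The pairing of seats is well defined, and $n_{2h}\lesssim M/D$.*

(b) *$\lambda_1\lesssim L/A$ and $\lambda_{h+1}\lesssim L/(AD)$.*

(c) *$\sum_{n=1}^M w(n)/\tilde S_n\lesssim L$.*

(d) *$\tilde F(M)-F(M)\lesssim ML$.*

*Proof.* (a) The function $\omega$ is increasing. By construction, $b_k<\omega(n_k)+1$ for all $k$, and $b_k\ge\omega(n_k)$ for $k<q$. Thus $b_k=\lceil\omega(n_k)\rceil$ is nondecreasing for $k<q$, and every $b_k$ is at most $2M/L+1$.

If $h=D$, any $2h$ levels contain at most $2D(2M/L+1)\le6M/D<M$ seats. So $q>2h$, and both claims follow. The case $h=0$ is trivial.

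(b) For $k<q$, we have $b_k\ge(M/L)(S_{n_k}/S_M)^{3/4}$. Comparing with the integral of $x^{-3/4}$ gives
$$\lambda_1+\dots+\lambda_k\le\frac{LS_M^{3/4}}M\sum_{j\le k}\frac{S_{n_j}-S_{n_{j-1}}}{S_{n_j}^{3/4}}\le\frac{4L}A\Big(\frac{S_{n_k}}{S_M}\Big)^{1/4}.\tag{5}$$
The rates are nonincreasing and $\lambda_q\le1/A$. Hence $\lambda_k\le5L/(Ak)$ for all $k$, which proves (b) when $h=D$. When $h=0$, we have $\lambda_1\le S_M\le D^2/A\le L/(AD)$.

(c) The rate of seat $n$ is at most $\tilde S_n/n$, and $\tilde S_n/S_M\ge n/M$. Applying (5) to the levels before that of $n$ gives
$$\frac{w(n)}{\tilde S_n}\le\frac{4L}M\Big(\frac Mn\Big)^{3/4}+\frac1n.$$
The sum over $n$ is at most $16L+1+\ln M\lesssim L$.

(d) Levels of size one contribute nothing. For the others, $b_k\le2\omega(n_k)$. We also have
$$\omega(n)^2\le\frac{2M^2}{L^2}\left[\frac nM+\Big(\frac{S_n}{S_M}\Big)^{3/2}\right].\tag{6}$$
So if $b_1\ge2$, level 1 contributes at most $b_1^2/S_{n_1}\le16MA/L^2=16ML$.

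Let $k\ge2$ and $x=n_k/n_{k-1}$. Then $\omega(n_k)\le x^{3/4}\omega(n_{k-1})\le x^{3/4}n_{k-1}$. This gives $x<2+x^{3/4}$, so $x<6$. Therefore $n$, $S_n$, $\tilde S_n$ and $\omega(n)$ each vary by a factor of at most six on $[n_{k-1},n_k]$.

Put $\delta_j=\mu_j-\mu_{j+1}$. For $n$ in level $k$,
$$\tilde f(n)-f(n)=\frac{n(S_n-\tilde S_n)}{S_n\tilde S_n},\qquad S_n-\tilde S_n\le b_k\sum_{n_{k-1}<j<n_k}\delta_j.$$
By (6), the levels $k\ge2$ together contribute at most a constant times
$$\sum_{j<M}\frac{j\delta_j\,\omega(j)^2}{S_j^2}\lesssim\frac M{L^2}\sum_{j<M}\delta_jf(j)^2+\frac{M^2}{L^2S_M^{3/2}}\sum_{j<M}\frac{j\delta_j}{\sqrt{S_j}}.$$
Since $f(j)\le\min(A,1/\mu_j)$, the first sum on the right is at most $\int_0^\infty\min(A^2,y^{-2})\,dy=2A$.

For the second sum, note that $Q_j=\sum_{i\le j}i\delta_i=S_j-j\mu_{j+1}\le S_j$. Its $j$th term is therefore at most $2(\sqrt{Q_j}-\sqrt{Q_{j-1}})$, and the sum is at most $2\sqrt{S_M}$. Both parts are $O(MA/L^2)=O(ML)$. ∎

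By Maclaurin's inequality, the average of the products of $i$ distinct entries of a nonnegative list is at most the $i$th power of the list's mean. Consequently, for any set of distinct seats in one slot,
$$\mathbb P(\text{all are ON})\le\text{the product of their rates}.\tag{7}$$
Seat choices and acquisitions are independent of the current slot's seat-to-channel map. So (2) and Lemma 1 hold in the main phase with $\tilde S,\tilde f,\tilde F$. Here we let sources leave cohorts only through registered successes, which can only increase the costs.

**Lemma 4 (Messages).** *Until a fault occurs, Algorithm 1 is executed correctly within each frame. It sends nothing if the previous frame had no registered success. Otherwise, in each level, its messages cause $O(1)$ expected occasions on which a source fails to acquire the seat where it sits. A main phase has a fault with probability $O(A^{-7})$.*

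*Proof.* No listener sends during its sub-round. A pair of seats has at most one listener, because exactly one of the two is heavy. Hence each seat has at most one visiting sender, each attempt of a pulse wins with probability at least $1/2$, and a listener loses an even slot only when it is addressed.

A pair trades at most once per frame. So no trade separates the first two acquisitions of a four-pulse sequence, or none separates the last two. The addressee therefore loses at least once in the correct window.

The $R$-ary tree has depth $O(1)$. Giving each child of a node its own round, Step 1 takes $O(R)$ rounds and $O(1)$ messages. Steps 2 and 3 take $O(\log M)$ rounds on a fixed timetable. A round takes $O(R\log^2A)$ slots, so the whole update takes $O(R^2\log^2A)\le D$ slots.

Only $O(1)$ messages have an endpoint in any given level. A message affects only its two endpoint seats and the seats paired with them, for $O(1)$ expected slots. Each level is paired with at most one other level, which proves the bound per level.

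By (7), a frame has more than 50 successes with probability at most $(DS_M)^{51}\le A^{-10}$. A phase contains at most $A^4$ pulses, and each gives up with probability at most $A^{-20}$. A union bound finishes the proof. ∎

**Lemma 5 (Deficit of a Cohort).** *Consider a cohort born at the start of frame $g_0$. Its expected total deficit, from frame $g_0+1$ until the phase ends or a fault occurs, is $O(ML/A)$.*

*Proof.* Fix a frame $g>g_0$. The queue reflects all registered successes up to frame $g-2$. Hence the sources that were members of the cohort at the start of frame $g-1$ form a prefix of the queue. Call a source *pending* if it is in this prefix but is no longer a member. Each source is pending for at most $2D$ slots in total.

Callers in frame $g$ are not members, so trades move members only to seats of equal or higher rate. We split the deficit into a part due to where the members sit and a part due to signalling.

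*Seating.* Let the cohort have size $n$. The homes of the prefix have total rate at least $\tilde S_n$. The seats on which members sit therefore have total rate at least $\tilde S_n$ minus one charge for each pending source. The charge is the rate of its home, less any gain passed to a member by its trade.

This charge is at most $\lambda_{h+1}$ if the home is not heavy or if the source has traded with a current member. By Lemma 3(b), such charges total at most $2DM\lambda_{h+1}\lesssim ML/A$.

All other charges are at most $\lambda_1\lesssim L/A$ each. It suffices to show that their expected number is $O(M)$. They arise in three ways.

1. *The call is not yet complete.* Each source makes at most two calls while pending, and each takes $O(1)$ expected slots.
2. *The partner is outside the prefix.* The prefix then has fewer than $n_{2h}$ sources. Successive prefixes are nested, so at most $n_{2h}$ sources are ever in this case. They give at most $2Dn_{2h}\lesssim M$ charges.
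3. *The partner is also pending.* The two sources then left the cohort within $2D$ slots of each other. A departure is followed by at most $2DS_M$ expected successes in the next $2D$ slots. By (2), the expected number of simultaneous pairs of departures is at most $MS_M$. This case gives $O(MD^2S_M)=O(M)$ expected charges, by (4).

*Signalling.* Condition on the start of frame $g-1$, and now let $n\ge1$ be the size at that time. During frame $g$, members sit only in the levels up to that of position $n$.

Frame $g$ carries messages with probability at most $DS_M$. If it does, they add $O(w(n))$ to the expected deficit, by Lemma 4. The frame has at most $2DS_M$ expected calls, and each costs a member at most one slot, at rate at most $\lambda_1\le w(n)$. So the expected signalling deficit in frame $g$ is $O(DS_Mw(n))$.

It remains to count the frames that start with size $n$. If no seat is ON in frame $g-1$, then in frame $g$ the members acquire seats of total rate $\tilde S_n$, up to and including the first slot with an ON seat. Any $2D$ slots have no ON seat with probability at least $1/2$. By (7) and inclusion–exclusion, one of the members' seats is ON in a given slot with probability at least $\tilde S_n/2$.

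The size therefore drops within two frames with probability at least $D\tilde S_n/4$, unless the count has already stopped. Since $D\tilde S_n\le1$, the expected number of frames starting with size $n$ is $O(1/(D\tilde S_n))$. By Lemma 3(c), the total signalling deficit is
$$O\Big(S_M\sum_n\frac{w(n)}{\tilde S_n}\Big)=O(ML/A).\qquad∎$$

*Proof of Theorem 1.* If $A$ is bounded by an absolute constant, the I.I.D. policy suffices. So let $A$ be large, and first assume (1). Let $T_1=D\lceil A^3\rceil$ be the length of the main phase.

*Cost within a main phase.* Take a cohort born at a frame boundary. Its first frame costs at most $MD$. Faults add $O(MT_1A^{-7})=O(1)$ in expectation. By Lemmas 1, 3(d) and 5, together with $\tilde f\le A$, its expected cost within the phase is at most
$$MD+O(1)+\tilde F(M)+M/2+A\cdot O(ML/A)=F(M)+O(ML).$$
A cohort born inside a frame is, from the next boundary on, contained in the cohort born there. So the same bound holds for it.

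*Cost across phases.* A source that belongs to $x$ of these cohorts when the phase ends has already contributed at least $x^2/2$ to their costs. Their total expected cost is $O(T_1MA)$. By the Cauchy–Schwarz inequality, the expected number of surviving memberships is $O(M\sqrt{T_1A})$.

Each membership lasts $O(A)$ further slots in expectation. Indeed, a source succeeds with probability $1/A$ in each flush slot, it survives a whole flush with probability at most $e^{-A}$, and the cycle length is polynomial in $A$. The added cost is $O(MA\sqrt{T_1A})=O(MT_1)$.

A cohort born in a flush costs $O(MA)$ there and is afterwards contained in the first cohort of the main phase. These cohorts add $O(MA^3)=O(MT_1)$ per cycle. Hence, under (1),
$$MJ(\mathrm{Relay})\le F(M)+O(ML).\tag{8}$$

*Groups.* Now let $M>4A^{2/3}$. The function $f$ of a group takes the value $f(Gi)$ at $i\le m$. If the group has an extra source, the value at $m+1$ is at most $2A$. Since $Gm\ge M/2$, the group's parameter $A'$ lies in $[A/2,2A]$. Its size is at most $2A^{2/3}\le4(A')^{2/3}$, so it satisfies (1).

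By monotonicity, $G\sum_{i\le m}f(Gi)\le F(M)+GA$. The groups' values of $F$ therefore sum to at most $F(M)+3GA\le F(M)+3ML$. Different groups never collide, so summing (8) over the groups proves (8) in general. Lemma 2 completes the proof. ∎

### C. Proof of Theorem 2

The instance has a few good channels that carry half of the total capacity. If the same sources use them in consecutive slots, a success wastes the next slot, because no other source knows of it yet. Avoiding this requires either collisions or giving good channels to younger sources. We show that each option is costly.

Let $K=1000\lceil M/L\rceil$. Take $K$ *good* channels with success probability $p$ and $M-K$ others with success probability $\varepsilon$, where
$$p=\frac M{2AK},\qquad\varepsilon=\frac M{2A(M-K)}.$$
Then $S_M=M/A$ and $pA\ge L/4000$. For large $A$, we also have $K\le M/8$ and $2\varepsilon\le p\le1$. Put
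$$u=\lfloor A/100\rfloor,\qquad d=\lfloor KA/(1000M)\rfloor,$$
so that $L^2/2\le d\le u$.

Fix a delayed-sharing policy with finite $J$. In each slot, rank the sources by decreasing age, breaking ties by index.

*Step 1: A lower bound on $\mathcal D$.* In a given slot, let $\nu_s$ be the number of sources of age greater than $s$. These are the cohort sizes. Define the *value* of source $z$ as $v_z=\sum_{0\le s<a_z}f(\nu_s)$, and let $v_{(i)}$ be the value at rank $i$. Let $v[j]$ be the value of the source that acquires channel $j$, or $0$ if the channel is idle. Exchanging sums gives
$$\mathcal D=\sum_i\mu_iv_{(i)}-\sum_j\mu_jv[j]=\varepsilon\sum_{z\text{ loses}}v_z+(p-\varepsilon)\Big(\sum_{i\le K}v_{(i)}-\sum_{j\le K}v[j]\Big).$$
The $i$th largest of $v[1],\dots,v[K]$ is at most $v_{(i)}$. Hence
$$\mathcal D\ge\frac1{2A}\sum_{z\text{ loses}}v_z+\frac p2\sum_{j\le K}\big(v_{(K)}-v[j]\big)^+.\tag{9}$$

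Let $Z(t)$ be the number of ON channels in slot $t$, so that $\mathbb E[Z(t)]=M/A$. Call $t$ *ripe* if at least $M/2$ sources have age at least $2u$. Call it *calm* if it is ripe and $Z(t)\le M/4$. For $t>2u$, Markov's inequality gives
$$\mathbb P(t\text{ is calm})\ge1-4u/A-4/A\ge0.9.$$
If $t$ is calm, then at least $M/4\ge2K$ sources have age at least $2u$ in each of the slots $t$ and $t+1$. In both slots,
$$f(\nu_s)\ge A/4\quad\text{for all }s<2u.\tag{10}$$

*Step 2: Collisions.* Let $Y(t+1)$ count the sources of age at least $u$ that lose in slot $t+1$. If $t$ is calm, each has value at least $uA/4$. By (9),
$$Y(t+1)\lesssim\mathcal D(t+1)/L^2.\tag{11}$$

*Step 3: Serving younger sources.* Let $P_t$ be the set of sources of rank at most $3K/2$ that acquire a good channel in slot $t$. Put $X(t)=K-|P_t|$.

Call a slot $\tau\ge0$ *crowded* if $\tau\le d$ or $Z(\tau-d)+\dots+Z(\tau)>K/2$. We treat slot $0$ as a success for every source. Let $X_0(t)$ count the good channels acquired in slot $t$ by sources whose last success was in a crowded slot.

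For $\tau>d$, condition on a given channel being ON in slot $\tau$ and apply Markov's inequality. This gives
$$\mathbb E\big[Z(\tau)\mathbf 1\{\tau\text{ crowded}\}\big]\le\frac MA\cdot\frac{1+(d+1)M/A}{K/2}\le0.006\,\frac MA.$$
After a success, a source acquires good channels at most $1/p$ times in expectation, up to and including its next success. Since $M/(Ap)=2K$,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[X_0(t)]\le0.012K.\tag{12}$$

Suppose a source has rank greater than $3K/2$ and its last success was in an uncrowded slot $\tau$. Then it is more than $d$ slots younger than the source of rank $K$. Otherwise, more than $K/2$ sources would have had their last success in $[\tau-d,\tau]$. Since $f\ge1/p$, its value is at most $v_{(K)}-d/p$.

If $t$ is calm, the same bound holds for $v[j]$ at an idle channel in slots $t$ and $t+1$. By (9), for calm $t$,
$$X(t')\le X_0(t')+O\big(\mathcal D(t')/L^2\big),\qquad t'\in\{t,t+1\}.\tag{13}$$

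*Step 4: Keeping the same sources.* Condition on the seed and on the history through the acquisitions of slot $t$. Under delayed sharing, each source's choice in slot $t+1$ is then a function of its own success indicator in slot $t$. Call its choice in the absence of a success its *default*.

A good channel is *exposed* if it is the default of exactly one source $z$ with $a_z(t)\ge u$, and this $z$ acquired a good channel in slot $t$. Let $E(t)$ be the number of exposed channels. Both $E(t)$ and the ripeness of $t$ are determined by the conditioning.

Suppose $t$ is ripe and channel $j$ is exposed. By Markov's inequality, with probability at least $p/2$ its source $z$ succeeds and $Z(t)\le M/4$. Every source choosing $j$ in slot $t+1$ then has age at most $u$. By (10), $v_{(K)}-v[j]\ge uA/4$ in that slot. Hence (9) gives
$$\mathbb E[\mathcal D(t+1)]\ge\frac{p^2uA}{16}\,\mathbb E\big[E(t)\mathbf 1\{t\text{ ripe}\}\big]\gtrsim L^2\,\mathbb E\big[E(t)\mathbf 1\{t\text{ calm}\}\big].\tag{14}$$

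*Step 5: One of the three must be frequent.* Let $t$ be calm. Every source in $P_{t+1}$ has age at least $2u$ in slot $t+1$. In slot $t$ it therefore had no success, age at least $u$, and rank at most $3K/2+Z(t)$. So $|P_t\cup P_{t+1}|\le3K/2+Z(t)$, and
$$|P_t\cap P_{t+1}|\ge K/2-X(t)-X(t+1)-Z(t).$$

Each source in this intersection acquires its default in slot $t+1$. That channel is exposed unless another source of age at least $u$ in slot $t$ has the same default. Such a source either succeeded in slot $t$ or is counted in $Y(t+1)$. Thus
$$K/2\le E(t)+X(t)+X(t+1)+Y(t+1)+2Z(t).$$

Multiply by the indicator that $t$ is calm, take expectations, and average over $t$. Let $\bar{\mathcal D}$ be the limit superior in (3). Then (11)–(14) give
$$0.45K\le0.024K+2M/A+O(\bar{\mathcal D}/L^2).$$
Since $2M/A\le0.002K$, it follows that $\bar{\mathcal D}\gtrsim KL^2\ge ML$. By Lemma 2, $J\ge J_{\rm cen}-1/2+c'L$ for an absolute constant $c'>0$. For large $A$, this proves the theorem. ∎

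### D. Proof of Theorem 3

We run Relay on increasingly accurate estimates. Error terms in this proof may depend on the instance. Epoch $k$ has three parts.

1. For $Nk$ slots, the sources rotate through the channels without collisions. Source 1 obtains $k$ samples of each channel and forms the estimate $\hat{\boldsymbol\mu}$.
2. Each source $z$ stays on the channel labelled $z$, and source 1 sends its $N$ success counts to the others in turn. It sends a one by choosing the recipient's channel for $k$ slots, and a zero by staying on its own for $k$ slots.
3. For $2^k$ slots, the sources run Relay for $\hat{\boldsymbol\mu}$, or any fixed policy if $\hat{\boldsymbol\mu}=0$.

Each bit is misread with probability at most $2^{-k}$. So for any $\eta>0$, with probability tending to one, all sources hold the same estimate and it is within $\eta$ of $\boldsymbol\mu$.

Whatever the history, each source succeeds in each slot with probability at least $\mu_N/M$. The effect of earlier ages therefore decays geometrically. Hence the first two parts, the exceptional epochs and the restarts contribute nothing to the long-run average.

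Only finitely many Relay policies arise from estimates near $\boldsymbol\mu$, because each is specified by a channel order and boundedly many bounded integers. For each such policy, the expected age truncated at a fixed level is eventually periodic in time and is a polynomial in the success probabilities. The truncation error is uniformly small near $\boldsymbol\mu$. So the policy's average AoI exists as a limit and is continuous at $\boldsymbol\mu$.

The quantities $F(M)$ and $A$ are also continuous. The proof of Theorem 1 bounds the AoI of Relay by $F(M)/M+CA^{1/3}$. Apply this bound at $\hat{\boldsymbol\mu}$ and let $\eta\to0$. We obtain $J(\mathcal P)\le F(M)/M+CA^{1/3}\le J_{\rm cen}+CA^{1/3}$. ∎

## VI. Conclusion

In the collision model of [1], with a common clock and seed, removing the scheduler costs at most $O(A^{1/3})$ slots of AoI per source. For large $A$ and $M\ge A^{1/3}$, this order is attained by some instance, even under delayed sharing. When ages are large, decentralized sources can therefore match the age-aware centralized optimum to first order, which round-robin in general does not.

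Our results do not determine the gap on each individual instance or its order when $M\ll A^{1/3}$. It also remains open whether a simpler policy achieves the cube-root law with a small constant.
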